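# The Information Cost of Budget Limits in Exponential Family Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget limits the damage that a trader can do to a repeated prediction market, but it also holds back a trader who is right. We measure this cost in the markets of Abernethy, Kutty, Lahaie and Sami, for regular minimal exponential families. The trader knows each round's true distribution, which lies in the family, and must stay solvent on every outcome. Opening states and true distributions are chosen in the worst case.

We prove that the total information lost can be kept bounded if and only if the family's log score is mixable. If the market maker's loss is unbounded, as it is for every atomless payoff distribution, then no trading rule can guarantee any positive fraction of the information. For finite outcome spaces and a fixed budget, the optimal loss over $N$ rounds is either bounded or $\Theta(\log N\log\log N)$. It is bounded exactly when the outcomes in every halfspace span a face of the payoff polytope. For log-linear markets on binary events, this happens exactly when the model is decomposable.

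## 1. Introduction

An exponential family market publishes a probability distribution, and each trade replaces it with another member of the same family. The trader is paid the resulting improvement in log score.

Abernethy, Kutty, Lahaie and Sami [2014, Section 6] use this accounting to study a trader who carries a budget through many markets. They show that a trader whose budget stays nonnegative cannot add more than her initial budget to the cumulative log loss. They also show that an informed trader has positive expected profit. From these facts they infer that informed traders eventually outgrow their budgets, so that the market uses all their information in the long run.

How far can this inference be turned into a guarantee? In a complete market, a budget of $\alpha$ need cost only $\log(1+1/\alpha)$ nats in total, whatever the sequence of markets. The trader achieves this by mixing her belief with the market's forecast. But a mixture of two members of an exponential family usually lies outside the family, so no trade produces it.

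We determine when this obstacle matters. Let $R_N(\alpha)$ be the least worst-case information loss over $N$ rounds among rules that keep the trader solvent. For regular minimal families we prove the following.

- In Section 3 we consider markets where the *market maker's loss is unbounded*. For every budget and horizon, there is an instance on which the trader has one nat to contribute per round and contributes arbitrarily little in total. This covers all three continuous examples of Abernethy et al.
- In Section 4 we show that $R_N(\alpha)$ is bounded in $N$ exactly when the log score is *mixable* within the family. Equivalently, each maximum entropy distribution must also have maximum variance for its mean, up to a uniform constant.
- In Section 5 we consider *finite outcome spaces* and give a geometric test for bounded information loss. Every market that fails the test has $R_N(\alpha)=\Theta(\log N\log\log N)$ for fixed $\alpha$. Four outcomes and two securities are enough to fail it.
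- In Section 6 we consider *log-linear markets on binary events*. A decomposable model with $k$ blocks has $R_N(\alpha)=k\log(k/\alpha)+O(k)$ for $\alpha<k$. Every other model has the rate $\log N\log\log N$.

The lower bounds hold for all solvent rules, including randomized and non-myopic ones. Each repeats a single pair of opening state and belief, known to the trader in advance. When payoffs are bounded this pair depends on the horizon, so the results concern guarantees that are uniform over instances.

**Related Work.** Resnick and Sami [2007; 2008] introduced influence limits for recommender systems, together with the question of their information cost. For binary outcomes they gave upper and lower bounds logarithmic in the inverse budget. Our solvency condition is the natural budget constraint of Fortnow and Sami [2012]. Devanur et al. [2015] characterize optimal trades under it within a single market. We know of no earlier classification of exponential family markets by their information cost over repeated rounds.

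Mixability and the aggregating algorithm are due to Vovk [1998]. For finite outcome spaces, van Erven et al. [2012] characterize mixability by a curvature comparison, which here becomes our variance condition. Grünwald et al. [2024] use a closely related covariance comparison to construct e-values. The sufficiency half of Theorem 4.4 adapts these ideas, and our contribution is the necessity half. Vovk's converse allows many experts and adversarial outcomes. We have only two forecasts, and one of them generates the outcomes.

Our upper bound for general finite markets applies the $(\mathcal A,\mathcal B)$-Prod algorithm of Sani et al. [2014], which builds on Even-Dar et al. [2008], after a smoothing step. Lemma 2.3 is an elementary relative of the change-of-measure bounds used in sequential testing; see Agrawal et al. [2025].

Gao et al. [2009] study the difficulty of bounding the market maker's loss on continuous outcomes. Pennock and Xia [2011] single out decomposable networks for a different reason, namely that they support structure-preserving price updates.

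## 2. Budget-Limited Markets

### 2.1 Exponential Families

We identify an outcome with its vector of security payoffs $x\in\mathbf R^d$. Let $\nu$ be the base measure, $\mathcal X$ its closed support, and $K$ the closed convex hull of $\mathcal X$. The cost function and the forecast density at state $\theta$ are
$$T(\theta)=\log\int e^{\langle\theta,x\rangle}\,d\nu(x),\qquad p_\theta(x)=e^{\langle\theta,x\rangle-T(\theta)}.$$

Throughout, the family is *regular*, meaning that $\Theta=\{T<\infty\}$ is open and nonempty. It is also *minimal*, meaning that $K$ has nonempty interior. After shifting the state we may assume that $\nu$ is a probability measure, so $0\in\Theta$.

We write $P_\theta$, $\mathbf E_\theta$ and $\operatorname{Var}_\theta$ for the forecast distribution and its moments. Let $G=T^*$ be the convex conjugate and $D_G$ its Bregman divergence. The function $\log p_\theta$ is affine, and we evaluate it at means as well as at outcomes. We use the following standard facts [Barndorff-Nielsen 1978].

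**Proposition 2.1.**

1. *The mean map $\nabla T$ is a diffeomorphism from $\Theta$ onto $\operatorname{int}K$, with inverse $\nabla G$. At $\mu=\nabla T(\theta)$, the matrix $\nabla^2G(\mu)$ is the inverse covariance of $P_\theta$.*
2. *If $P_\theta$ and $P_{\hat\theta}$ have means $\mu$ and $\hat\mu$, then $\mathrm{KL}(P_{\hat\theta}\|P_\theta)=D_G(\hat\mu,\mu)=G(\hat\mu)-\log p_\theta(\hat\mu)$.*
3. *For $z\in\operatorname{int}K$, the sublevel sets of $\theta\mapsto-\log p_\theta(z)$ are compact subsets of $\Theta$.*

### 2.2 Solvency and Information Loss

An *instance* is a sequence of pairs $(\theta_t,\hat\theta_t)\in\Theta^2$. In round $t$ a new market opens at $\theta_t$, and the trader has belief $\hat\theta_t$. Knowing the horizon, the past and the current pair, she moves the state to some $\theta'_t\in\Theta$, possibly at random. An outcome $x_t$ is then drawn independently from $P_{\hat\theta_t}$. Her budget starts at $w_0=\alpha>0$ and follows
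$$w_t=w_{t-1}+f_t(x_t),\qquad f_t=\log p_{\theta'_t}-\log p_{\theta_t}.$$

**Definition 2.2.** A trading rule is *solvent* if it always satisfies $w_{t-1}+f_t(x)\ge0$ for all $x\in\mathcal X$. Its *information loss* on an instance is
$$\mathbf E\sum_{t=1}^N\mathrm{KL}(P_{\hat\theta_t}\|P_{\theta'_t}).$$
Let $R_N(\alpha)$ be the infimum over solvent rules of the supremum of this loss over instances. Let $R_\infty(\alpha)=\sup_NR_N(\alpha)$.

The log loss that the trader has added to the market by round $t$ is $\alpha-w_t$. Solvency therefore says exactly that the damage never exceeds $\alpha$, whatever the outcomes. Abernethy et al. describe a particular rule that caps the purchase cost, but solvency is the property that their damage bound uses. Our lower bounds apply to every mechanism that has this guarantee and forecasts within the family.

All of our lower bounds rest on one estimate of how fast a budget can grow.

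**Lemma 2.3.** *Let $\theta,\hat\theta$ have means $\mu,\hat\mu$, where $\mu=(1-s)\hat\mu+sz$ for some $z\in K$ and $s\in(0,1)$. If this pair is repeated for $n$ rounds, every solvent rule loses at least*
$$nD_G(\hat\mu,\mu)-\alpha\big((1-s)^{-n}-1\big).$$

*Proof.* The affine function $w_{t-1}+f_t$ is nonnegative on $\mathcal X$, and hence on $K$. Also $f_t(\mu)=-\mathrm{KL}(P_\theta\|P_{\theta_t'})\le0$. Thus
$$w_{t-1}\ge w_{t-1}+f_t(\mu)\ge(1-s)\big(w_{t-1}+f_t(\hat\mu)\big).$$
The last factor is the conditional expectation of $w_t$, so $\mathbf Ew_n\le\alpha(1-s)^{-n}$.

The loss in round $t$ is $D_G(\hat\mu,\mu)-f_t(\hat\mu)$. The expected total is therefore $nD_G(\hat\mu,\mu)-(\mathbf Ew_n-\alpha)$. ∎

Each round's loss is nonnegative, so this also bounds $R_N(\alpha)$ from below for all $N\ge n$.

## 3. Market Makers with Unbounded Loss

The market maker's worst-case loss from state $0$ is
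$$W=\sup_{\theta\in\Theta,\ x\in\mathcal X}\log p_\theta(x)=\sup_{\mu\in\operatorname{int}K}G(\mu).$$
The equality holds because an affine function has the same supremum on $\mathcal X$ as on $\operatorname{int}K$.

**Lemma 3.1.** *If $W<\infty$, then $K$ is a polytope and $\nu$ has an atom at each vertex.*

*Proof.* Since $\Theta$ contains a ball around $0$, the inequalities $\langle\theta,x\rangle\le W+T(\theta)$ make $K$ compact.

Let $v$ be the unique maximizer over $K$ of a linear function $\langle u,\cdot\rangle$. Then $v\in\mathcal X$, and $P_{tu}(U)\to1$ as $t\to\infty$ for every neighborhood $U$ of $v$. Since $P_{tu}(U)\le e^W\nu(U)$, we get $\nu(\{v\})\ge e^{-W}$. So $K$ has finitely many exposed points. By Straszewicz's theorem, a compact convex set is the closed convex hull of its exposed points. ∎

**Theorem 3.2.** *Suppose $W=\infty$. For all $\alpha,D,\varepsilon>0$ and all $N$, there is a pair with $\mathrm{KL}(P_{\hat\theta}\|P_\theta)=D$ on which every solvent rule loses at least $ND-\varepsilon$ in $N$ rounds. In particular, $R_1(\alpha)=\infty$. If $K$ is unbounded, one pair gives loss at least $ND$ for all $\alpha$ and $N$.*

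*Proof.* First let $K$ be unbounded, with recession direction $r\ne0$. Fix $\hat\mu\in\operatorname{int}K$ and put $\mu=\hat\mu+br$ for $b\ge0$. The divergence $D_G(\hat\mu,\mu)$ is continuous in $b$ and vanishes at $b=0$. It is unbounded by Proposition 2.1(3), so we can choose $b$ to make it equal to $D$.

A solvent profit function $f_t$ is bounded below on $K$, so it is nondecreasing along $r$. Hence $f_t(\hat\mu)\le f_t(\mu)\le0$, and every round loses at least $D$.

Now let $K$ be bounded. Fix $z\in\operatorname{int}K$ and $s\in(0,1)$ with $\alpha((1-s)^{-N}-1)\le\varepsilon$. Consider the continuous function
$$\hat\mu\mapsto D_G\big(\hat\mu,\,(1-s)\hat\mu+sz\big)$$
on $\operatorname{int}K$. It vanishes at $z$. It is unbounded, because $G$ is unbounded while the second argument stays in a compact subset of $\operatorname{int}K$. So it takes the value $D$, and Lemma 2.3 applies. ∎

A trader who never trades loses $ND$. On these instances, no solvent rule improves on that by more than $\varepsilon$.

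**Example 3.3.** The exponential, Gaussian and von Mises–Fisher markets of Abernethy et al. have atomless base measures, so $W=\infty$ by Lemma 3.1. In the Gaussian market the obstruction is easy to see. A solvent trader can never sell the security that pays the square of the outcome. She therefore cannot lower the market's variance, however large her budget becomes.

## 4. Bounded Information Loss

**Definition 4.1.** The market is *mixable* if there is an $\eta>0$ such that, for all $\theta,\hat\theta\in\Theta$ and $\lambda\in(0,1)$, some $\theta'\in\Theta$ satisfies
$$p_{\theta'}^\eta\ge(1-\lambda)p_\theta^\eta+\lambda p_{\hat\theta}^\eta\quad\text{on }\mathcal X.\tag{1}$$
It is *variance dominant* if there is a $c<\infty$ such that $\operatorname{Var}_Pg\le c\operatorname{Var}_\theta g$ for every $\theta$, every affine $g$, and every distribution $P$ on $K$ with mean $\nabla T(\theta)$.

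### 4.1 Small Variances and Truncation

For compact $K$, $z\in K$ and $\mu\in\operatorname{int}K$, let
$$\pi_z(\mu)=\max\{\pi\in[0,1]:\mu\in\pi z+(1-\pi)K\}.$$
This is the largest probability of $z$ that is consistent with the prices $\mu$, and it is positive.

Suppose that $K$ is the convex hull of a finite set $V$ and that $P$ is a distribution on $K$ with mean $\mu$. Then every convex $\psi\ge0$ satisfies
$$\mathbf E_P\psi\le\sum_{z\in V}\pi_z(\mu)\psi(z).\tag{2}$$
To see this, use barycentric coordinates in a triangulation of $K$ to spread $P$ onto $V$. This preserves the mean and does not decrease $\mathbf E\psi$.

The next lemma builds a hard instance from any portfolio whose forecast variance is much smaller than the prices allow.

**Lemma 4.2.** *Let $K$ be compact, $\mu=\nabla T(\theta)$, $z\in K$ and $0<\pi\le\min\{\pi_z(\mu),1/2\}$. Let $g$ be affine, with $|g|\le1$ on $K$, $g(\mu)=0$ and $g(z)\ge\gamma>0$. Put $\sigma^2=\operatorname{Var}_\theta g$. Then there is a pair on which, for all $n$ and $\alpha$, every solvent rule loses in $n$ rounds at least*
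$$\frac{n\pi\gamma}{2}\log\frac{\pi\gamma}{2e\sigma^2}-\alpha e^{4\pi n}.$$

*Proof.* Write $\mu=\pi z+(1-\pi)y$ with $y\in K$, and put $\mu_r=rz+(1-r)y$. The point $\mu_\pi=\mu$ is interior, so $\mu_r$ is interior for all $0<r<1$.

Take the belief to have mean $\mu_{\pi/2}$ and the opening state to have mean $\mu_{3\pi/2}$. Lemma 2.3 applies with
$$\frac1{1-s}=\frac{1-\pi/2}{1-3\pi/2}\le1+4\pi\le e^{4\pi}.$$

It remains to bound the divergence. The function $F(r)=G(\mu_r)$ is convex, so
$$D_G(\mu_{\pi/2},\mu_{3\pi/2})=\int_{\pi/2}^{3\pi/2}\big(F'(3\pi/2)-F'(r)\big)\,dr\ge\frac\pi2\big(F'(3\pi/2)-F'(\pi)\big)\ge D_G(\mu_{3\pi/2},\mu).$$
For $t\ge0$ we have $e^{tg}\le1+tg+e^tg^2$ on $K$. The variational inequality for relative entropy then gives
$$D_G(\mu_{3\pi/2},\mu)\ge t\,g(\mu_{3\pi/2})-\log\mathbf E_\theta e^{tg}\ge\frac{t\pi\gamma}2-\sigma^2e^t.$$
Take $t=\log(\pi\gamma/(2\sigma^2))$. If this number is negative, the stated bound is negative and there is nothing to prove. ∎

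We also need to cap a portfolio's payoffs without leaving the span of the securities.

**Lemma 4.3.** *For each finite $V\subset\mathbf R^d$ there is a $\kappa\ge1$ with the following property. For every affine $u$ and $M>0$ there is an affine $\bar u$ such that, at each $x\in V$, the value $\bar u(x)$ lies between $0$ and $u(x)$ and*
$$\min\{|u(x)|,M\}\le|\bar u(x)|\le\kappa M.$$

*Proof.* The affine functions form a subspace of $\mathbf R^V$. Its *elementary vectors* are its nonzero vectors of minimal support. Scale each so that its smallest nonzero entry in absolute value has magnitude $1$. There are then finitely many.

The conformal decomposition theorem [Rockafellar 1969] gives $u=\sum_ic_ie_i$ with at most $|V|$ terms. Here $c_i>0$, each $e_i$ is elementary, and $e_i(x)u(x)>0$ whenever $e_i(x)\neq0$.

Put $\bar u=\sum_i\min\{c_i,M\}e_i$. No cancellation occurs, so $\bar u(x)$ lies between $0$ and $u(x)$. If $\bar u(x)\ne u(x)$, then a capped term is nonzero at $x$, and so $|\bar u(x)|\ge M$. The upper bound holds with $\kappa=|V|\max_e\|e\|_\infty$. ∎

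We call $\bar u$ the *truncation* of $u$ at level $M$. It agrees with $u$ at the points of $V$ where $|u|\le M$.

### 4.2 The Characterization

**Theorem 4.4.** *For a regular minimal exponential family market, the following are equivalent.*

- *(a) $R_\infty(\alpha)<\infty$ for some $\alpha>0$.*
- *(b) The market is variance dominant.*
- *(c) The market is mixable.*
- *(d) There is a $c$ such that $R_\infty(\alpha)\le c\log(1+c/\alpha)$ for all $\alpha>0$.*

*When they hold, $R_\infty(\alpha)=\Theta(\log(1/\alpha))$ as $\alpha\to0$.*

*Proof.* **(a) implies (b).** By Theorem 3.2 and Lemma 3.1, $K$ is a polytope. Let $V$ be its vertex set, let $m=|V|$, and let $\kappa$ be as in Lemma 4.3. Put
$$\Lambda=R_\infty(\alpha)+\alpha e^6,\qquad\rho(H)=\frac{H}{8e}e^{-4\Lambda H}.$$
Fix a state $\theta$ with mean $\mu$, and write $\pi_z$ for $\pi_z(\mu)$. For affine $g$ and $z\in V$ we claim that
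$$g(\mu)=0,\quad g(z)\ge\tfrac12,\quad\max_K|g|\le H\quad\Longrightarrow\quad\operatorname{Var}_\theta g\ge\rho(H)\pi_z.\tag{3}$$
Apply Lemma 4.2 to $g/H$ with $\pi=\pi_z/2$, $\gamma=1/(2H)$ and $n=\lceil1/\pi\rceil$. Since $1\le n\pi\le3/2$, we get $(\gamma/2)\log(\pi\gamma/(2e\sigma^2))\le\Lambda$. This rearranges to (3).

To remove the dependence on $H$, define levels $M_0=1$ and
$$H_j=2\kappa M_j,\qquad M_{j+1}=\max\{2mM_j,\ 2mH_j/\rho(H_j)\}\qquad(0\le j<m).$$
These do not depend on $\theta$.

Let $u\ne0$ be affine with $u(\mu)=0$. Choose $z\in V$ to maximize $\pi_zu(z)^2$, and scale $u$ so that $u(z)=1$. By (2), every $P$ with mean $\mu$ satisfies
$$\operatorname{Var}_Pu\le m\pi_z.\tag{4}$$

There are only $m-1$ other vertices, so one of the $m$ intervals $(M_j,M_{j+1}]$ contains no value of $|u|$ on $V$. Let $\bar u$ be the truncation of $u$ at that level $M_j$.

If $\bar u(y)\ne u(y)$ at a vertex $y$, then $|u(y)|>M_{j+1}$. The choice of $z$ then gives $\pi_y|u(y)|\le\pi_z/M_{j+1}$. By (2),
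$$\mathbf E_\theta|u-\bar u|\le\frac{m\pi_z}{M_{j+1}}\le\frac12.$$
Thus $|\bar u(\mu)|\le1/2$, and $g=\bar u-\bar u(\mu)$ satisfies the hypotheses of (3) with $H=H_j$. It follows that
$$\mathbf E_\theta[ug]\ge\operatorname{Var}_\theta g-\frac{H_jm\pi_z}{M_{j+1}}\ge\frac12\operatorname{Var}_\theta g.$$
By Cauchy–Schwarz, $\operatorname{Var}_\theta u\ge\frac14\operatorname{Var}_\theta g\ge\frac14\rho(H_j)\pi_z$. Together with (4), this proves (b) with $c=4m/\min_j\rho(H_j)$.

**(b) implies (c).** The set $K$ is compact. Otherwise, two-point distributions along a recession direction would have a fixed mean and arbitrarily large variance. Hence $\Theta=\mathbf R^d$. Put $\eta=1/c$.

We first show that every finitely supported $P$ on $K$ with mean $\mu=\nabla T(\theta')$ satisfies
$$\mathbf E_P(p_\xi/p_{\theta'})^\eta\le1\quad\text{for all }\xi\in\Theta.\tag{5}$$
Let $P'$ be the distribution proportional to $(p_\xi/p_{\theta'})^\eta P$. It has the same support as $P$, so its mean $\mu'$ is also interior. Since $\log p_\xi(\mu')\le G(\mu')$,
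$$\log\mathbf E_P(p_\xi/p_{\theta'})^\eta=\eta\log\frac{p_\xi(\mu')}{p_{\theta'}(\mu')}-\mathrm{KL}(P'\|P)\le\eta D_G(\mu',\mu)-\mathrm{KL}(P'\|P).$$

Put $\Delta=P'-P$ and $v=\mu'-\mu$. For $r\in[0,1]$, let $P_r=P+r\Delta$ and $\mu_r=\mu+rv$. Both $\mathrm{KL}(P_r\|P)$ and $D_G(\mu_r,\mu)$ vanish at $r=0$, as do their first derivatives. Their second derivatives are, respectively,
$$I=\sum_x\frac{\Delta(x)^2}{P_r(x)},\qquad J=\langle v,\nabla^2G(\mu_r)v\rangle.$$
The function $g(x)=\langle\nabla^2G(\mu_r)v,\,x-\mu_r\rangle$ satisfies $\sum_x\Delta(x)g(x)=J$. It also has variance $J$ under the family member with mean $\mu_r$. Cauchy–Schwarz and (b) give $J^2\le I\operatorname{Var}_{P_r}g\le cIJ$, so $\eta J\le I$. Integrating twice proves (5).

Now fix $\theta,\hat\theta,\lambda$, and let $\psi=\eta^{-1}\log\big((1-\lambda)p_\theta^\eta+\lambda p_{\hat\theta}^\eta\big)$. The strictly convex function
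$$\Phi(\xi)=\max_{x\in K}\big(\psi(x)-\log p_\xi(x)\big)$$
has a minimizer $\theta'$, by Proposition 2.1(3). Its subdifferential there is the convex hull of the vectors $\nabla T(\theta')-x$ over the maximizing points $x$. So some finitely supported $P$ on those points has mean $\nabla T(\theta')$. By (5),
$$e^{\eta\Phi(\theta')}=(1-\lambda)\mathbf E_P(p_\theta/p_{\theta'})^\eta+\lambda\mathbf E_P(p_{\hat\theta}/p_{\theta'})^\eta\le1.$$
This is (1).

**(c) implies (d).** We use the aggregating algorithm, with its weight read off the budget. In round $t$, choose $\theta'_t$ from (1) with $\lambda_t=1-e^{-\eta w_{t-1}}$. Write $q,p,p'$ for the opening, believed and chosen densities at $x_t$. On every outcome,
$$e^{\eta w_t}\ge1+(e^{\eta w_{t-1}}-1)(p/q)^\eta>1,\qquad\lambda_{t+1}=1-(1-\lambda_t)(q/p')^\eta\ge\lambda_t(p/p')^\eta.\tag{6}$$
The first inequality gives solvency. The second telescopes to
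$$\sum_{t=1}^N\log\frac{p_{\hat\theta_t}(x_t)}{p_{\theta'_t}(x_t)}\le\frac1\eta\log\frac1{\lambda_1}\le\frac1\eta\log\Big(1+\frac1{\eta\alpha}\Big).$$
Taking expectations gives (d), and (d) clearly implies (a).

For the last assertion, any two distinct interior means satisfy the hypothesis of Lemma 2.3 for some $s$. Take $n$ to be the largest integer with $\alpha(1-s)^{-n}\le1$. ∎

If arbitrary mixtures were allowed as forecasts, (6) would hold with $\eta=1$ in every market. The failures of bounded information loss thus come from the requirement that the forecast be a market state.

## 5. Finite Outcome Spaces

In this section $\mathcal X$ is finite, and $\nu_0>0$ is the smallest mass of an outcome. Constants may depend on the market, but not on $N$, $\alpha$ or the instance.

**Definition 5.1.** A finite set $\mathcal X$ is *layered* if the following holds for every affine $h$. With $S=\{x\in\mathcal X:h(x)\le0\}$, there is an affine $\ell$, nonnegative on $\mathcal X$, whose zeros in $\mathcal X$ are exactly $\mathcal X\cap\operatorname{aff}S$.

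In other words, the outcomes in any halfspace span a face of $K$. The empty set and $K$ itself count as faces. The condition does not involve the masses of $\nu$.

### 5.1 A Trading Rule for Every Finite Market

**Lemma 5.2.** *Let $\kappa$ be the constant of Lemma 4.3 for $\mathcal X$. Put $\varepsilon=\min\{\alpha,1\}/(2N)$ and $L=(\kappa+1)\log(1/(\varepsilon\nu_0))$. Then*
$$R_N(\alpha)\le\frac32+8(L+2)\log\Big(1+\frac{8(L+2)}\alpha\Big).$$

*Proof.* We first smooth each forecast within the family. Write $p_\theta=e^{-h}/Z$, where $h$ is affine with minimum $0$ on $\mathcal X$, so that $Z\ge\nu_0$. Let $\bar h$ be the truncation of $h$ at level $M=\log(1/(\varepsilon\nu_0))$. Let $\bar p=e^{-\bar h}/\bar Z$ be the corresponding member of the family.

At each outcome, either $\bar h=h$ or $\bar h\ge M$. Hence $\bar Z\le Z+e^{-M}\le(1+\varepsilon)Z$. Also $\nu_0\le\bar Z\le1$. Therefore, on $\mathcal X$,
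$$\bar p\ge e^{-\varepsilon}p_\theta,\qquad-\kappa M\le\log\bar p\le M.\tag{7}$$

Let $\bar q_t$ and $\bar p_t$ be the smoothed opening forecast and belief. Put $g_t=\log(\bar p_t/\bar q_t)$, so that $|g_t|\le L$. Define
$$\eta=\frac1{4(L+2)},\quad r_0=\frac{\eta\alpha}2,\quad r_t=r_{t-1}\big(1+\eta g_t(x_t)\big),\quad\lambda_t=\frac{r_{t-1}}{1+r_{t-1}}.$$
The trader moves to the convex combination of the two smoothed states that has weight $\lambda_t$ on the belief. Convexity of $T$ gives
$$\log p_{\theta'_t}\ge\log\bar q_t+\lambda_tg_t.\tag{8}$$

We check solvency first. By (7) and (8), $f_t\ge\lambda_tg_t-\varepsilon$. Moreover $1+r_t=(1+r_{t-1})(1+\eta\lambda_tg_t(x_t))$. So on every outcome sequence,
$$w_t\ge\alpha-N\varepsilon+\frac1\eta\log\frac{1+r_t}{1+r_0}\ge\alpha-\frac\alpha2-\frac{r_0}\eta=0.$$

Now let $\mathbf E_t$ denote expectation over $x_t$. By (7), $\mathbf E_te^{-g_t}\le e^\varepsilon\le1+2\varepsilon$. For $y\le L$ we have
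$$y^2\le(L+2)(y-1+e^{-y}).$$
This follows from Taylor's theorem when $y\le0$, and from $e^{-y}\ge(2-y)/(2+y)$ when $y\ge0$. Hence $\mathbf E_tg_t^2\le(L+2)(\mathbf E_tg_t+2\varepsilon)$. Since $|\eta g_t|\le1/4$,
$$\mathbf E_t\log\frac{\lambda_{t+1}}{\lambda_t}=\mathbf E_t\int_{\lambda_t}^1\frac{\eta g_t}{1+s\eta g_t}\,ds\ge(1-\lambda_t)\mathbf E_t[\eta g_t-2\eta^2g_t^2]\ge\frac\eta2(1-\lambda_t)\mathbf E_tg_t-\eta\varepsilon.$$

By (7) and (8), the loss in round $t$ is at most $\varepsilon+(1-\lambda_t)\mathbf E_tg_t$. Summing over rounds bounds the total by $3N\varepsilon+(2/\eta)\log(1/\lambda_1)$, which gives the claim. ∎

### 5.2 The Dichotomy

**Theorem 5.3.** *Let $\mathcal X$ be finite.*

1. *If $\mathcal X$ is layered, then the conditions of Theorem 4.4 hold.*
2. *Otherwise, for all sufficiently large $N$ and uniformly over $1/N\le\alpha\le\sqrt{\log N}$,*
$$R_N(\alpha)=\Theta\Big(\log N\cdot\log\frac{\log N}\alpha\Big).$$

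*In particular, a finite market is mixable if and only if it is layered.*

*Proof.* **Part 1.** We verify variance dominance. Fix $\theta$ with mean $\mu$, an affine $g$ with $g(\mu)=0$, and $y\in\mathcal X$.

Let $\tau$ be the largest value of $p_\theta$ on $\mathcal X$ for which $y$ lies in the affine hull of $S=\{x\in\mathcal X:p_\theta(x)\ge\tau\}$. Writing $y$ as an affine combination of $S$ gives
$$g(y)^2\le C\max_Sg^2\le\frac{C\operatorname{Var}_\theta g}{\nu_0\tau}.$$

The set $S'=\{x\in\mathcal X:p_\theta(x)>\tau\}$ is cut out by a halfspace, and $y\notin\operatorname{aff}S'$. Let $\ell$ be the function that Definition 5.1 provides for $S'$. Then $\ell(y)>0$, and
$$\pi_y(\mu)\ell(y)\le\ell(\mu)=\mathbf E_\theta\ell\le\tau\max_{\mathcal X}\ell.$$
So $\pi_y(\mu)\le C'\tau$.

There are finitely many choices of $y$, $S$ and $S'$, so $C$ and $C'$ can be taken to depend only on $\mathcal X$. Thus $\pi_y(\mu)g(y)^2\le(CC'/\nu_0)\operatorname{Var}_\theta g$. Summing over $y$ and using (2) proves variance dominance.

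**Part 2.** The upper bound follows from Lemma 5.2. For the lower bound, let $h$ and $S$ violate Definition 5.1. Then $S$ is neither empty nor all of $\mathcal X$.

There is a point $z\in\mathcal X\setminus\operatorname{aff}S$ such that every affine function that is nonnegative on $\mathcal X$ and zero on $S$ is also zero at $z$. Otherwise we could pick, for each $z\in\mathcal X\setminus\operatorname{aff}S$, such a function that is positive at $z$. Their sum would satisfy the definition.

Let $\bar x$ be the average of the points of $S$. Any facet inequality of $K$ that is tight at $\bar x$ is tight on $S$, and hence at $z$. The segment from $z$ to $\bar x$ therefore extends beyond $\bar x$ within $K$. That is, $\bar x\in\beta z+(1-\beta)K$ for some $\beta\in(0,1)$.

Put $a=-\min_{\mathcal X}h\ge0$ and $b=\min_{\mathcal X\setminus S}h>0$. For $t>0$, take the state $\theta$ with $p_\theta\propto e^{-th}$, and let $\mu$ be its mean. The normalizing constant lies between $\nu_0e^{ta}$ and $e^{ta}$. So
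$$P_\theta(x)\ge\nu_0e^{-ta}\quad(x\in S),\qquad P_\theta(\mathcal X\setminus S)\le\nu_0^{-1}e^{-t(a+b)}.$$
The first bound gives $\pi_{\bar x}(\mu)\ge\nu_0e^{-ta}$, and hence $\pi_z(\mu)\ge\beta\nu_0e^{-ta}$. Set $\pi=\frac12\beta\nu_0e^{-ta}$.

Fix an affine $g_0$ that vanishes on $S$, with $g_0(z)>0$ and $|g_0|\le1/2$ on $K$. Put $g=g_0-g_0(\mu)$ and $\gamma=g_0(z)/2$. Then $|g|\le1$ on $K$. The second bound gives $g(z)\ge\gamma$ for large $t$, and it gives $\sigma^2=\operatorname{Var}_\theta g\le\nu_0^{-1}e^{-t(a+b)}$. Therefore
$$\log\frac{\pi\gamma}{2e\sigma^2}\ge tb-O(1).$$

Apply Lemma 4.2 with
$$t=\frac{\log N}{2(a+b)},\qquad n=\Big\lfloor\frac1{4\pi}\log\frac{\log N}\alpha\Big\rfloor.$$
Here $1/\pi=O(\sqrt N)$, and $\frac12\log\log N\le\log((\log N)/\alpha)\le2\log N$. So for large $N$ we have $n\le N$ and $n\pi\ge\frac18\log((\log N)/\alpha)$. Also $\alpha e^{4\pi n}\le\log N$. Consequently
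$$R_N(\alpha)\ge\frac\gamma{16}\big(tb-O(1)\big)\log\frac{\log N}\alpha-\log N,$$
which has the stated order. ∎

The two factors in the rate have separate sources. The budget needs about $\log((\log N)/\alpha)$ doublings before the trader can correct the opening state. During each doubling, the market loses on the order of $\log N$ nats.

### 5.3 Examples: Moments and Rankings

**Example 5.4.** Every complete market is layered, since every set of vertices of a simplex spans a face. Every finite market with one security is also layered.

So is the market for the first two moments on a finite subset of the line. Its outcomes are the vertices of a convex polygon. A halfplane that meets them contains one vertex, two adjacent vertices, or a set spanning the plane. Restricting the Gaussian market to a finite grid therefore gives bounded information loss, with a constant that depends on the grid.

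The following test produces markets that are not layered.

**Lemma 5.5.** *Let $\mathcal Y$ be the set of outcomes on a face of $K$. Suppose that the affine functions on $\mathcal Y$ are exactly the solutions of one equation $\sum_{x\in\mathcal Y}c_xf(x)=0$, and that at least three of the coefficients are positive. Then $\mathcal X$ is not layered.*

*Proof.* If $\mathcal X$ is layered, so is $\mathcal Y$. Indeed, adding to $h$ a large multiple of a nonnegative affine function defining the face removes all other outcomes from $\{h\le0\}$.

Let $x_1,x_2,x_3$ have positive coefficients $c_1,c_2,c_3$. Define $h=1$ at $x_1$ and $x_2$, and $h=-1$ at all other points of $\mathcal Y$ except $x_3$. Constants are affine, so $\sum_xc_x=0$. Thus $h$ is affine if we set $h(x_3)=-1-2(c_1+c_2)/c_3$.

Now $S=\mathcal Y\setminus\{x_1,x_2\}$. The affine functions on $\mathcal Y$ that vanish on $S$ are the multiples of the one with values $(c_2,-c_1)$ at $(x_1,x_2)$. So $x_1\notin\operatorname{aff}S$, but every nonnegative such function vanishes at $x_1$. Hence $\mathcal Y$ is not layered. ∎

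**Example 5.6.** The four outcomes $(0,0)$, $(3,0)$, $(0,3)$, $(1,1)$ have a single affine relation, with coefficients $(1,1,1,-3)$. This market with two securities is not layered.

**Example 5.7.** Consider rankings of $m\ge3$ candidates, with a security for each candidate finishing in each position, and drop redundant securities. Fixing the positions of all but three candidates defines a face with six outcomes. Their only affine relation says that the three even permutation matrices have the same sum as the three odd ones. So this market is not layered.

## 6. Log-Linear Markets

Consider $m$ binary events with joint outcome $\omega\in\{-1,1\}^m$, under the uniform base measure. Fix *blocks* $B_1,\dots,B_k$ that cover $\{1,\dots,m\}$, none contained in another. For each nonempty set $A$ contained in a block, the market offers a security paying $\chi_A(\omega)=\prod_{i\in A}\omega_i$. Traders can thus bet on any event determined by one block, and the forecasts form a hierarchical log-linear model.

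The model is *decomposable* if the blocks can be arranged in a tree so that those containing any given index form a subtree. We use two standard facts [Beeri et al. 1983; Lauritzen 1996].

- Join two indices when they share a block. The model is decomposable if and only if this graph is chordal and each of its cliques lies in a block.
- For a decomposable model, root the tree and let $S_j$ be the intersection of $B_j$ with its parent, or the empty set at the root. The family consists exactly of the products $\prod_jq_j(\omega_{B_j\setminus S_j}\mid\omega_{S_j})$ of strictly positive conditional probabilities.

**Theorem 6.1.** *If the model is decomposable, then for all $N\ge1$ and $0<\alpha<k$,*
$$k\log\frac k\alpha-k+\alpha\ \le\ R_N(\alpha)\ \le\ k\log\Big(1+\frac k\alpha\Big).$$
*Otherwise, $R_N(\alpha)=\Theta(\log N\log\log N)$ as $N\to\infty$, for each fixed $\alpha>0$.*

*Proof.* **Decomposable models, upper bound.** Give each conditional factor its own account, with initial budget $\alpha/k$. When account $j$ holds $w$, use the factor $e^{-w}q_j+(1-e^{-w})p_j$, where $q_j$ and $p_j$ are the opening and believed factors. The product of these mixtures is a member of the family.

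The inequalities (6) hold for each factor with $\eta=1$. So each account stays positive and contributes at most $\log(1+k/\alpha)$ to the loss.

**Decomposable models, lower bound.** We first show that the symmetric difference of a collection $J$ of two or more blocks is not contained in any block $B$. The smallest subtree containing $J$ and $B$ has a leaf $B'\in J$ other than $B$. Some index of $B'$ is missing from its neighbor in this subtree, and hence from every other block of the subtree. That index lies in the symmetric difference and not in $B$.

In particular, no nonempty product of the signs $\chi_{B_j}$ is constant, so they are independent and uniform under the base measure. For $|b|<1$, let $Q_b$ have density $\prod_j(1+b\chi_{B_j})$. This distribution belongs to the family.

Expanding the product shows that $Q_b$ prices each $\chi_{B_j}$ at $b$ and every other security at $0$. Its mean is therefore $bv$ for a fixed vector $v$, and $-v\in K$ because $K$ is closed.

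Put $s=1-\alpha/k$. Take the belief $Q_b$ and the opening forecast $Q_{(1-s)b-s}$. Lemma 2.3 applies with $z=-v$. The $k$ signs are independent under both distributions, so their divergence tends to $k\log(1/(1-s))=k\log(k/\alpha)$ as $b\to1$. Taking $n=1$ gives the bound.

**Other models.** We find a face that is a copy of $\{-1,1\}^U$, with $|U|\ge3$, on which the affine functions are spanned by the $\chi_A$ with $A\subsetneq U$.

If some clique lies in no block, let $U$ be a minimal such clique. Then $|U|\ge3$, and every proper subset of $U$ lies in a block. Take the face on which $\omega_i=1$ for all $i\notin U$.

Otherwise the graph has a chordless cycle $i_1,\dots,i_r$ with $r\ge4$. Take the face on which $\omega_i=1$ off the cycle and $\omega_{i_3}=\dots=\omega_{i_r}$. This is a face because each constraint sets a security to its largest value. Every block meets the cycle in at most two indices, which are then adjacent. So $U=\{i_1,i_2,i_3\}$ has the required property.

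In both cases the affine functions on the face are the solutions of $\sum_\omega\chi_U(\omega)f(\omega)=0$. This equation has at least four positive coefficients. Lemma 5.5 and Theorem 5.3 finish the proof. ∎

When the blocks are the maximal cliques of a graph, the information cost of a budget is therefore bounded exactly when the graph is chordal.

The cost is not monotone in the set of securities. With three events and bets on every pair, it grows as $\log N\log\log N$. It becomes bounded if one pair is withdrawn, and it also becomes bounded if the triple is added.
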